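# What Backward Proposals Can Buy: A Max-Flow Min-Cut Theorem for Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a sequential Monte Carlo sampler can gain from its weights alone. Fix $T$ targets and forward proposals $K$, and choose the backward proposals $L$ freely. We show that the number of particles needed is given by a minimum cut in a space-time network, up to a factor $\tilde O(T^2)$ and a constant change in accuracy. The lower bound holds for every properly weighted rule, so Markov backward proposals are polynomially as good as any way of computing weights. The standard "locally optimal" $L$ can need exponentially more particles. For reversible MCMC moves with spectral gap $\gamma$, changing only $L$ reduces the moves needed per target from order $1/\gamma$ to $\tilde O(1/\sqrt\gamma)$, while total work stays nearly linear in $1/\gamma$. Both exponents are optimal. The general constructions are existence results that use future targets, and we prove that the min-cut bound cannot be attained without such lookahead.

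## 1 INTRODUCTION

This paper asks which forward proposals can be made to work by choosing the weights well. The question comes from SMCP³ (Lew et al., 2023), in which a program $K$ moves each particle and a second program $L$ serves only to weight it.

Lew et al. motivate $L$ by observing that resample-move SMC gives its MCMC moves no credit in the weights. They then recommend approximating the locally optimal $L$, which minimizes the variance of the incremental weight. But for an MCMC move, the locally optimal weight is constant, so it too gives no credit. Either there is no credit to give, or local optimality is the wrong goal.

We show that it is the wrong goal. A sequence of backward proposals routes each target back to the start of the algorithm, along runs of the forward proposals. What matters is whether this routing overloads runs that the particles rarely make. Choosing $L$ is therefore a network flow problem.

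**Contributions.** We prove:

1. A max-flow min-cut theorem, giving a necessary and sufficient condition for some proper weights to succeed with polynomially many particles. It makes no mixing or density assumptions (Section 3).
2. A square-root speedup in depth for all lazy reversible MCMC moves, obtained through the weights alone, with matching lower bounds (Section 4).
3. An exponential gap between the locally optimal $L$ and an explicit alternative, and a superpolynomial gap between online weights and weights that look ahead (Section 5).

## 2 BACKGROUND

Let $\tilde P_t=Z_tP_t$, for $t=1,\dots,T$, be unnormalized targets on standard Borel spaces $X_t$. We take $X_0$ to be a single point and $Z_0=1$, so that the initial proposal is $K_1$.

**Runs.** A *run* $\tau$ of $K_t$ consists of an input $\tau^-\in X_{t-1}$ and all the random choices that $K_t$ makes. It determines an output $\tau^+\in X_t$. For a measure $F$ on runs, $F^-$ and $F^+$ are the induced measures on inputs and outputs. We write $K_tg(x)$ for the mean of $g(\tau)$ over runs with input $x$.

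Let $c_t$ be the law of a run whose input is drawn from $P_{t-1}$. We assume $P_t\ll c_t^+$, since otherwise no proper weights exist.

**Backward proposals.** Given $x\in X_t$, the kernel $L_t$ guesses a run with output $x$. When $x\sim P_t$, the law of the guess must have the form $\omega_tc_t$, and so

$$\omega_t\ge0,\qquad(\omega_tc_t)^+=P_t. \tag{1}$$

The SMCP³ incremental weight is $(Z_t/Z_{t-1})\,\omega_t(\tau)$. Conversely, any $\omega_t$ satisfying (1) defines an $L_t$, by conditioning $\omega_tc_t$ on the output. As in Proposition 1 of Lew et al., we allow all such kernels, whatever they cost to evaluate.

**Example 2.1 (Local optimality).** The locally optimal $L_t$ is $c_t$ conditioned on the output. Its weight is $\omega_t^{\rm loc}(\tau)=\frac{dP_t}{dc_t^+}(\tau^+)$.

**Example 2.2 (Resample-move).** If $K_t$ leaves $P_{t-1}$ invariant, then $\omega^{\rm loc}_t=\frac{dP_t}{dP_{t-1}}(\tau^+)$. This is the resample-move weight (Gilks and Berzuini, 2001). It equals $1$ when the target is unchanged.

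SMCP³ maintains $N$ weighted particles and resamples multinomially at every step. Write

$$\hat P_t(\varphi)=\frac1{NZ_t}\sum_{i=1}^Nw_t^i\varphi(x_t^i),\qquad \zeta_t=\hat P_t(1)=\hat Z_t/Z_t,$$

with $\hat P_0=P_0$. Given the past, the runs $\tau_t^i$ are independent, with inputs drawn from $\hat P_{t-1}/\zeta_{t-1}$, and

$$\hat P_t(\varphi)=\frac{\zeta_{t-1}}N\sum_i\omega_t(\tau_t^i)\,\varphi(\tau_t^{i+}). \tag{2}$$

If all weights vanish, they stay zero. By (1), $\mathbb E\hat P_t=P_t$. Our lower bounds cover a much larger class of algorithms.

**Definition 1.** A *proper sampler* resamples at every step, giving particle $i$ a conditionally expected number $Nw^i/\sum_jw^j$ of children. It moves each child by $K_t$. It then assigns nonnegative weights by any rule for which $\mathbb E\hat P_t=P_t$.

These weights may be random (Fearnhead et al., 2010), depend on the other particles (Klaas et al., 2005), or depend on the entire history.

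**Definition 2.** For $0<\varepsilon<1/2$, a sampler is *$\varepsilon$-accurate* if:

- $\mathbb E|\hat P_t(\varphi)-P_t(\varphi)|\le\varepsilon$ for every $t$ and every measurable $\varphi:X_t\to[0,1]$, and
- $\Pr(\min_t\zeta_t<1/2)\le\varepsilon$.

## 3 THE MAX-FLOW MIN-CUT THEOREM

We view states as the vertices of a layered network, runs as its edges, and $c_t$ as their capacity.

**Definition 3 (Congestion).** A *cut* is a sequence $B=(B_1,\dots,B_s)$ of measurable sets $B_t\subseteq X_t$, for some $s\le T$. With $B_0=\emptyset$, its capacity is

$$\operatorname{cap}(B)=\sum_{t=1}^sc_t\big(\tau^-\notin B_{t-1},\ \tau^+\in B_t\big).$$

The *congestion* $\Gamma_\varepsilon$ is the least $\Gamma$ such that every cut satisfies

$$P_s(B_s)\le\varepsilon+\Gamma\operatorname{cap}(B).$$

It is infinite if there is no such $\Gamma$.

The congestion depends only on the targets and the forward proposals.

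**Theorem 1.**

(a) Every $\varepsilon$-accurate proper sampler has $N\ge\Gamma_{2\varepsilon}/2$.

(b) Let $\delta=\varepsilon/8$. There are backward proposals for which SMCP³ is $\varepsilon$-accurate whenever

$$N\ge4\,T^2\,\Gamma_\delta\,\delta^{-3}\log(T/\delta).$$

**Corollary 1 (Completeness).** Suppose some proper sampler is $(\varepsilon/16)$-accurate with $N$ particles. Then SMCP³, with the same forward proposals and suitable backward proposals, is $\varepsilon$-accurate with $O(NT^2\varepsilon^{-3}\log(T/\varepsilon))$ particles.

The corollary is immediate from the theorem, which is proved in Appendix B. There are two ideas.

**Cuts stop particles.** A particle in $B_s$ has an ancestor that entered the cut. As long as $\zeta_t\ge1/2$, proper weighting limits the expected number of entries to $2N\operatorname{cap}(B)$.

**Flows are backward proposals.** A *flow* is a sequence of measures $F_t=g_tc_t$ with $F_t^+=F_{t+1}^-$. Its *value* is their common mass. Running $L_s,\dots,L_1$ backward from $P_s$ produces a flow. Conversely, if no cut is small, most of each $P_s$ is reached by a flow with $g_t\le\Gamma_\delta$. The flows for different $s$ may call for different backward kernels, but the kernels of their sum serve all $s$ at once.

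**Robustness.** The construction needs only an approximate model. Backward proposals designed for $(P_t)$ also work for all targets with $\beta^{-1}\le dP'_t/dP_t\le\beta$, with $\beta^2\Gamma_{\delta/\beta}$ in place of $\Gamma_\delta$ (Appendix B). The loss does not compound over time.

**Proposal design guidelines.** Let $F_t=g_tc_t$ be the flow obtained by running backward from $P_T$. Then

$$g_t=\omega_t\cdot\frac{dF_t^+}{dP_t}(\tau^+).$$

Local optimality controls the first factor. It ignores the second, which can grow exponentially in $T-t$. A good $L$ accepts noisier weights in order to keep the backward chain close to the targets. For large $N$, this tradeoff has an exact solution.

**Proposition 1 (The globally optimal $L$).** Suppose the spaces of states and runs are finite. There are potentials $\psi_t:X_t\to\mathbb R$, with $\psi_0=0$, such that

$$\min_L\ \lim_{N\to\infty}N\operatorname{Var}\zeta_T=P_T(\psi_T)-T.$$

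The minimum is attained by kernels that, at each state $x$ visited by the backward chain, have the form

$$L_t(x\to\tau)\ \propto\ L_t^{\rm loc}(x\to\tau)\,\big(\psi_t(x)-\psi_{t-1}(\tau^-)\big)_+.$$

In other words, the optimal flow is the electrical current in a network where each run is a conductance $c_t(\tau)$ in series with a diode.

## 4 GIVING MCMC CREDIT

Consider targets $\pi_1,\dots,\pi_S$ on a common space, with

$$\int(d\pi_{k+1}/d\pi_k)^2\,d\pi_k\le\rho.$$

Let $M_k$ be a $\pi_k$-reversible kernel with spectral gap at least $\gamma\in(0,1]$. We assume it is lazy: $M_k(x,\{x\})\ge1/2$.

**Forward proposals.** We use the usual resample-move schedule. Stage $k$ begins with an identity move that changes the target to $\pi_k$, except that stage $1$ begins with a draw from $\pi_1$. It continues with $H$ moves by $M_k$, each with target $\pi_k$. Every move is a separate SMC step, so $T=S(H+1)$.

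General guarantees for this schedule take $H$ to be a mixing time, which is of order $1/\gamma$ in the worst case (Marion et al., 2023; Le Fay et al., 2026). With other weights, the chains do not have to mix.

**Theorem 2.** There is a universal constant $C$ with the following property. If

$$H\ge C\gamma^{-1/2}\log(\rho S/\varepsilon),$$

then there are backward proposals for which SMCP³ is $\varepsilon$-accurate whenever

$$N\ge C\rho H\log(T/\varepsilon)\cdot\min\{S^2H^2\varepsilon^{-5},\ S^9\varepsilon^{-6}\}.$$

At the smallest allowed $H$, the total number of moves is $NT=\operatorname{poly}(S,\rho,1/\varepsilon)\cdot\tilde O(1/\gamma)$. Thus, as a function of $\gamma$, the depth falls to its square root and the work is unchanged up to a logarithm.

The first bound on $N$ follows from Theorem 1. The second uses flows of low electrical energy that travel from $\pi_k$ to $\pi_{k+1}$ in only $H$ steps (Appendix C).

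**Sharpness.** The locally optimal $L$ cannot achieve this speedup, and neither exponent of $\gamma$ can be improved.

**Proposition 2.** Let $\varepsilon\le1/8$, $S\ge2$ and $H\ge1$.

(a) For each $\gamma\le1/2$ there is a model with $\rho=2$ in which the locally optimal $L$ gives
$$\Pr(\zeta_T\ge1/2)\le N2^{1-S}+2\gamma SH.$$

(b) In that model, if $S\ge1+\log_2(1/\gamma)$, every $\varepsilon$-accurate proper sampler has $NH\ge1/(8\gamma)$.

(c) For each integer $n\ge2$ there is a model with $\rho\le e$ and $\gamma=\Omega(n^{-2})$ in which every $\varepsilon$-accurate proper sampler with $H\le n/2$ has $N\ge e^{S/2-1}/8$.

For instance, take $S=\lceil\gamma^{-1/3}\rceil$ and the smallest $H$ allowed by Theorem 2. Resample-move then needs $2^{\Omega(\gamma^{-1/3})}$ particles in the model of part (a). The same moves with different weights need only $\operatorname{poly}(1/\gamma)$.

## 5 EXAMPLES

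Proofs for this section are in Appendix D.

### 5.1 A Drifting Gaussian

**Model.** Let $T\ge2$, $a=1-1/T$ and $\sigma^2=1-a^2$. The targets are $P_t=\mathcal N((t-1)\sigma,1)$, and $K_1$ samples $P_1$. For $t\ge2$, $K_t$ is the autoregressive move with coefficient $a$ that leaves $P_{t-1}$ invariant. In the centered coordinates $z_t=x_t-(t-1)\sigma$, it is

$$z_t=az_{t-1}+\sigma(\xi-1),\qquad\xi\sim\mathcal N(0,1).$$

**Baseline.** The locally optimal $L_t$ draws $z_{t-1}\sim\mathcal N(a(z_t+\sigma),\sigma^2)$. Its weights have variance $e^{\sigma^2}-1=O(1/T)$.

**Alternative.** Draw $z_{t-1}\sim\mathcal N(az_t,\sigma^2)$ instead. The weight is then $\omega_t=e^{\xi-1/2}$, with variance $e-1$.

**Proposition 3.** The baseline has $\Pr(\zeta_T\ge1/2)\le(N+2)e^{-T/128}$. The alternative has $\operatorname{Var}\zeta_T=(1+\frac{e-1}N)^{T-1}-1$.

Increasing the weight variance by a factor of order $T$ therefore reduces the particle count from exponential to linear. The baseline rewards a particle for its position, which it mostly inherited. The alternative rewards it for the step it just took.

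### 5.2 Online Inference

**Model.** Fix an integer $r\ge1$, and let $m=16r^2+1$ and $d=2m^2$. A state consists of $r$ blocks of $d$ bits, initially uniform. Round $k$ makes $m$ Gibbs moves, each of which refreshes a uniformly chosen bit of block $k$.

An identity move then incorporates an observation $y_k$, which is a set of $m$ positions in block $k$. It conditions the target on a majority of those bits being $1$. There are $r$ rounds, so $T=\Theta(r^3)$.

A sampler is *online* if, before the $k$th observation, its behavior does not depend on $y_k,\dots,y_r$.

**Proposition 4.** For all observations, $\Gamma_0\le2d$, so suitable backward proposals need only $\operatorname{poly}(T,1/\varepsilon)$ particles. For every online proper sampler, there are observations for which

$$\Pr(\zeta_T>0)\le N\big(r2^{-r}+(3/4)^r\big).$$

Every online rule thus needs $\exp(\Omega(T^{1/3}))$ particles. Lew et al. (2023, footnote 4) note that $L$ can benefit from knowledge of earlier steps. This example shows that such knowledge is not enough to attain Theorem 1.

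## 6 RELATED WORK AND DISCUSSION

**Backward kernels.** Del Moral et al. (2006) derive the locally optimal $L$, the optimal $L$ without resampling, and the asymptotic variance that Proposition 1 minimizes. Later guidance aims at small weight variance (Green et al., 2020; Dai et al., 2022; Lew et al., 2023). Marques and Storvik (2013) reweight particles after MCMC moves. Bernton et al. (2019) match consecutive marginals by changing both $K$ and $L$.

The closest anticipation that we know of is a closing remark of Del Moral and Doucet (2002). For a constant target, they point to a tradeoff between the mixing of $L$ and the variance of the weights, and leave it open. We know of no earlier characterization of what the best $L$ achieves under resampling.

**Finite-sample SMC.** Golowich et al. (2026) give sufficient conditions for SMC with fixed weights, using coverage in place of mixing. Our Lemma 2 is a tool of the same kind. Theorem 1 optimizes over the weights and has a converse. Golowich et al. also prove a nearly logarithmic lower bound for myopic filters, in a setting different from Proposition 4. For $T=1$, Theorem 1 is a truncation criterion like that of Chatterjee and Diaconis (2018).

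Le Fay et al. (2026) estimate $Z_T$ with $O(S^3/(\gamma\varepsilon^2))$ moves, using chains of length at least of order $1/\gamma$ per target. Theorem 2 improves the depth. Their algorithm is directly implementable and has a better dependence on $S$ and $\varepsilon$.

**Flows and Markov chains.** Lemma 1 is a version of max-flow min-cut duality (Ford and Fulkerson, 1956), which Lovász (2021) developed on measurable spaces. Lemma 4 adapts the concentration argument of Gromov and Milman (1983). The positive part in Proposition 1 is familiar from quadratically regularized transport (Essid and Solomon, 2018). Square-root speedups also arise from lifted chains built out of flows (Chen et al., 1999) and from quantum annealing (Wocjan and Abeyesinghe, 2008). Both change the dynamics, which we keep fixed.

**Discussion.** Theorems 1 and 2 count particles and forward moves. They do not provide fast programs for $L$: in general, finding $L$ means solving a flow problem as large as the state space. Section 5.1 and the robustness property give cases where this can be avoided, and finding broader classes remains open. Theorem 1(a) assumes resampling at every step, and we have not optimized the powers of $T$, $S$ and $\varepsilon$.

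# Appendix

Appendix A develops the general tools. Appendix B proves Theorem 1 and Proposition 1, Appendix C proves Theorem 2, and Appendix D proves Propositions 2–4.

All functions are measurable. Inequalities between them hold almost everywhere for $P_t$ or $c_t$. This suffices, because $\mathbb E\hat P_t=P_t$ implies that particles with positive weight avoid null sets.

## A Flows and Particles

### A.1 Duality

Write $\nabla_t\psi(\tau)=\psi_t(\tau^+)-\psi_{t-1}(\tau^-)$. The next lemma holds for any layered network with probability measures $c_1,\dots,c_s$ on its edges. Its first layer need not be a point.

**Lemma 1.** Let $\mu$ and $\nu$ be probability measures on the first and last layers. Let $\mathcal G\subset\bigoplus_tL^2(c_t)$ be a nonempty, convex, weakly compact set of nonnegative sequences, such that $0\le g'\le g\in\mathcal G$ implies $g'\in\mathcal G$. Suppose that all $\psi_0,\dots,\psi_s$ with values in $[0,1]$ satisfy

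$$\nu(\psi_s)-\mu(\psi_0)\le\delta+\max_{g\in\mathcal G}\sum_tc_t(g_t\nabla_t\psi). \tag{3}$$

Then there is a flow $F$ with densities in $\mathcal G$, value at least $1-\delta$, $F_1^-\le\mu$ and $F_s^+\le\nu$.

*Proof.* We use the minimax theorem (Fan, 1953): for a function affine in each of two arguments on convex sets, the maximum over the first commutes with the infimum over the second, provided the first set is compact and the function is continuous in that argument. It gives one $g\in\mathcal G$ that satisfies (3) for all $\psi$.

Put $F_t=g_tc_t$. Define inflows $I_0=\mu$, $I_t=F_t^+$ and outflows $O_t=F_{t+1}^-$, $O_s=\nu$. Then (3) reads $\sum_{t=0}^s(O_t-I_t)(\psi_t)\le\delta$. Hence the positive parts of the measures $O_t-I_t$ have total mass at most $\delta$.

We trim $F$ in two passes. Going backward from $m_s=\nu$, set

$$m_t'=m_t\wedge I_t,\qquad F_t'=\frac{dm'_t}{dI_t}(\tau^+)\,F_t,\qquad m_{t-1}=(F_t')^-,$$

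and finish with $m_0'=m_0\wedge\mu$. Since $m_t\le O_t$, the total mass lost is at most $\delta$.

Going forward from $n_0=m_0'$, set

$$F_t''=\frac{dn_{t-1}}{dm_{t-1}}(\tau^-)\,F_t',\qquad n_t=(F_t'')^+.$$

By induction $n_t\le m_t'\le m_t$, so $F''\le F$. Also $(F_t'')^-=n_{t-1}$. Thus $F''$ is the required flow. ∎

### A.2 Lower deviations

Given functions $h_t\ge0$ on $X_t$, put $g_t=\omega_t\,h_t(\tau^+)$ and $Y_t=\hat P_t(h_t)$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ steps. By (1) and (2),

$$P_t(h_t)=c_t(g_t)=P_{t-1}(K_tg_t),\qquad\mathbb E_{t-1}Y_t=\hat P_{t-1}(K_tg_t). \tag{4}$$

**Lemma 2.** Suppose the $h_t$ are integrable, $h_{t-1}\le K_tg_t$ for $t\le s$, and $h_0\le1$. Let $r,v>0$.

(a) If $g_t\le G$ for all $t\le s$, then

$$\Pr\Big(Y_s\le h_0-r,\ \sum_{t\le s}\zeta_{t-1}\le v\Big)\le e^{-Nr^2/(4Gv)}.$$

(b) With $V_s=\sum_{t\le s}\zeta_{t-1}\hat P_{t-1}(K_tg_t^2)$,

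$$\Pr(Y_s\le h_0-r,\ V_s\le v)\le e^{-Nr^2/(2v)}.$$

*Proof.* Let $\lambda\ge0$ be determined by the first $t-1$ steps, and put $y=\lambda\zeta_{t-1}g_t(\tau_t^1)/N$. Conditional independence and (4) give

$$\mathbb E_{t-1}e^{-\lambda Y_t}\le\exp\big(-N\,\mathbb E_{t-1}[1-e^{-y}]\big),\qquad N\,\mathbb E_{t-1}y\ge\lambda Y_{t-1}.$$

For (b), the bound $1-e^{-y}\ge y-y^2/2$ shows that $\exp(-\lambda Y_t-\lambda^2V_t/(2N))$ is a supermartingale for constant $\lambda$. Apply Markov's inequality with $\lambda=Nr/v$.

For (a), we may assume $r\le h_0$. Put $\alpha_t=G\zeta_{t-1}/N$. Since $1-e^{-y}\ge y/(1+y)$ and $y\le\lambda\alpha_t$,

$$\mathbb E_{t-1}e^{-\lambda Y_t}\le\exp\Big(-\frac{\lambda}{1+\lambda\alpha_t}Y_{t-1}\Big).$$

Let $A_t=\sum_{u\le t}\alpha_u$, $A=Gv/N$ and $b=2A/r>A$. On $\{A_t\le A\}$, set $\lambda_t=1/(b-A_t)$. Then $\lambda_t/(1+\lambda_t\alpha_t)=\lambda_{t-1}$, so $e^{-\lambda_tY_t}\mathbf 1\{A_t\le A\}$ is a supermartingale. By Markov's inequality, the logarithm of the probability in (a) is at most

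$$\frac{h_0-r}{b-A}-\frac{h_0}b=\frac{(h_0-2)A}{b(b-A)}\le-\frac A{b^2}=-\frac{r^2}{4A}.\qquad∎$$

**Lemma 3.** Let $\delta=\varepsilon/8$. Suppose an event $\Omega$ has probability at least $1-\delta$, and for every $s$ and every $\varphi:X_s\to[0,1]$,

$$\Pr\big(\Omega,\ \hat P_s(\varphi)\le P_s(\varphi)-2\delta\big)\le\delta/T.$$

Then the sampler is $\varepsilon$-accurate.

*Proof.* The negative part of $\hat P_s(\varphi)-P_s(\varphi)$ is at most $1$, and it exceeds $2\delta$ with probability at most $2\delta$. Its mean is therefore at most $4\delta$. By unbiasedness, the positive part has the same mean. Taking $\varphi=1$ and a union bound over $s$ gives $\Pr(\min_s\zeta_s<1/2)\le2\delta$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1(a)

Fix a cut $B$, and let $D_t$ be the set of runs with $\tau^-\notin B_{t-1}$ and $\tau^+\in B_t$. Given the past, the expected number of runs in $D_t$ is $N\hat P_{t-1}(K_t\mathbf 1_{D_t})/\zeta_{t-1}$. Proper weighting then gives

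$$\Pr(\zeta_{t-1}\ge1/2\text{ and some run lies in }D_t)\le2N\,c_t(D_t).$$

If no run lies in any $D_t$, then by induction no particle lies in any $B_t$. So $\hat P_s(B_s)=0$ with probability at least $1-\varepsilon-2N\operatorname{cap}(B)$. Accuracy for $\varphi=\mathbf 1_{B_s}$ now gives

$$\varepsilon\ge P_s(B_s)\big(1-\varepsilon-2N\operatorname{cap}(B)\big)\ge P_s(B_s)-\varepsilon-2N\operatorname{cap}(B).$$

Hence $\Gamma_{2\varepsilon}\le2N$. ∎

### B.2 Proof of Theorem 1(b)

Assume $\Gamma=\Gamma_\delta$ is finite.

**One flow for each target.** Fix $s$ and functions $\psi_t$ with values in $[0,1]$. For each level $z\ge\psi_0$, the sets $\{\psi_t>z\}$ form a cut. Integrating over $z$ gives

$$P_s(\psi_s)-\psi_0\le\int_{\psi_0}^1P_s(\psi_s>z)\,dz\le\delta+\Gamma\sum_tc_t\big((\nabla_t\psi)_+\big).$$

This is (3) for $\mathcal G=\{g:0\le g_t\le\Gamma\}$. So there is a flow $(F_t^s)_{t\le s}$ with $F_t^s\le\Gamma c_t$ and $(F^s_s)^+=\theta_sP_s$, where $0\le\theta_s\le1$ and $P_s(\theta_s)\ge1-\delta$.

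**One $L$ for all targets.** Write $\sum_{s\ge t}F_t^s=\bar g_tc_t$, so that $\bar g_t\le T\Gamma$. For $s>t$ we have $(F_t^s)^+=(F_{t+1}^s)^-\ll P_t$. We can therefore write $(\bar g_tc_t)^+=\bar h_tP_t$. Conservation of flow gives $K_t\bar g_t\le\bar h_{t-1}$ for $t\ge2$. Define

$$\omega_t(\tau)=\begin{cases}\bar g_t(\tau)/\bar h_t(\tau^+)&\text{if }\bar h_t(\tau^+)>0,\\ \omega_t^{\rm loc}(\tau)&\text{otherwise.}\end{cases}$$

This satisfies (1).

**Accuracy.** Fix $s$ and $\varphi$. Set $h_s=\theta_s\varphi$, and recursively $g_t=\omega_th_t(\tau^+)$ and $h_{t-1}=K_tg_t$. Backward induction gives $h_t\le\bar h_t$ and $g_t\le\bar g_t\le T\Gamma$ for $t\ge1$. Also $Y_s\le\hat P_s(\varphi)$, and (4) gives $h_0=P_s(\theta_s\varphi)\ge P_s(\varphi)-\delta$.

By Markov's inequality, $\Omega=\{\sum_{t\le T}\zeta_{t-1}\le T/\delta\}$ has probability at least $1-\delta$. Lemma 2(a), with $r=\delta$, bounds the probability in Lemma 3 by

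$$\exp\big(-N\delta^3/(4T^2\Gamma)\big)\le\delta/T.\qquad∎$$

**Proof of robustness.** Build the flows with $\delta/\beta$ in place of $\delta$, and put $q_t=dP_t'/dP_t$. Under the new targets, the same backward kernels have weights $\omega_tq_t(\tau^+)/q_{t-1}(\tau^-)$.

Run the recursion above from $h_s=q_s\theta_s\varphi\le\beta\bar h_s$. The functions $h_t'=h_t/q_t$ satisfy the recursion for the new weights. Moreover,

$$g_t'=g_t/q_{t-1}(\tau^-)\le\beta^2T\Gamma_{\delta/\beta},\qquad h_0'=P_s'(\theta_s\varphi)\ge P_s'(\varphi)-\delta.$$

Lemmas 2(a) and 3 apply as before. ∎

### B.3 Proof of Proposition 1

Set $h_T=1$ and $h_{t-1}=K_tg_t$. Then $(g_tc_t)$ is the flow obtained by running backward from $P_T$. Also, $Y_t$ is a martingale from $1$ to $\zeta_T$. Summing its conditional variances gives

$$N\operatorname{Var}\zeta_T=\sum_t\mathbb E\big[\zeta_{t-1}\hat P_{t-1}(K_tg_t^2)-Y_{t-1}^2\big]\longrightarrow\sum_t\big(c_t(g_t^2)-1\big).$$

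The limit holds because the terms are bounded uniformly in $N$, and $\hat P_t\to P_t$ in probability by induction on (2).

Every flow with $F_T^+=P_T$ arises from some $L$, by the definition of $\omega_t$ in B.2 applied to that flow. So we minimize $\frac12\sum_tc_t(g_t^2)$ over $g\ge0$, subject to the linear conservation constraints. The Karush–Kuhn–Tucker conditions give multipliers $\psi_t$ with $g_t=(\nabla_t\psi)_+$. Conditioning $g_tc_t$ on the output yields the stated $L_t$. Finally,

$$\sum_tc_t(g_t^2)=\sum_tc_t(g_t\nabla_t\psi)=P_T(\psi_T)$$

by telescoping. ∎

## C Proof of Theorem 2

### C.1 Short flows

Let $M$ be lazy and $\pi$-reversible, with gap at least $\gamma$. Let $c=\pi\otimes M$, and let $\|\cdot\|$ be the norm of $L^2(c)$. Because $c$ is symmetric, the Poincaré inequality can be written as

$$\gamma\operatorname{Var}_\pi f\le\int(f(y)-f(x))_+^2\,dc=\int(f(x)-f(y))_+^2\,dc. \tag{5}$$

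For $0<\eta<1$, put $H(\eta)=12\gamma^{-1/2}\lceil\log_2(2/\eta)\rceil$.

**Lemma 4.** Let $H\ge H(\eta)$. Let $\psi_0,\dots,\psi_H$ take values in $[0,1]$, with $\pi(\psi_0=0)\ge\eta$ and $\pi(\psi_H=1)\ge\eta$. Then

$$\Lambda(x,y)=\sum_{j=1}^H\big(\psi_j(y)-\psi_{j-1}(x)\big)_+$$

satisfies $\|\Lambda\|^2\ge\eta/64$.

*Proof.* Suppose $\|\Lambda\|^2<\eta/64$. Let $D=\sum_{j=1}^H\psi_j$. Shifting the index of summation gives

$$D(y)-D(x)\le1+\Lambda(x,y). \tag{6}$$

By laziness and Markov's inequality, $\pi\{x:\Lambda(x,x)>1/4\}\le32\|\Lambda\|^2<\eta/2$. For every $j$,

$$\psi_H(x)-\Lambda(x,x)\le\psi_j(x)\le\psi_0(x)+\Lambda(x,x).$$

Hence both $\{D\le H/4\}$ and $\{D\ge3H/4\}$ have measure greater than $\eta/2$. Let $m$ be a median of $D$. One of the functions $u=\pm(D-m)$ then satisfies

$$\pi(u>0)\le1/2,\qquad\pi(u\ge H/4)>\eta/2. \tag{7}$$

Put $p(z)=\pi(u>z)$ and $\ell=\sqrt{8/\gamma}$. For $z\ge0$, let $f=\min\{1,(u-z)_+/\ell\}$. Since $f$ vanishes on a set of measure at least $1/2$,

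$$\operatorname{Var}_\pi f\ge\pi(f^2)/2\ge p(z+\ell)/2.$$

If $u=D-m$, then (6) gives $(f(y)-f(x))_+\le\ell^{-1}(1+\Lambda)\mathbf 1\{u(y)>z\}$. If $u=m-D$, it gives $(f(x)-f(y))_+\le\ell^{-1}(1+\Lambda)\mathbf 1\{u(x)>z\}$. In either case, (5) yields

$$p(z+\ell)\le\frac4{\gamma\ell^2}\big(p(z)+\|\Lambda\|^2\big)=\frac{p(z)+\|\Lambda\|^2}2.$$

With $n=\lceil\log_2(2/\eta)\rceil$, iteration gives $p(n\ell)\le2^{-n-1}+\|\Lambda\|^2<\eta/2$. Since $n\ell<H/4$, this contradicts (7). ∎

**Lemma 5.** Let $\pi'$ be a probability measure with $\int(d\pi'/d\pi)^2d\pi\le\rho$. Let $0<\kappa<1$, $\eta=\kappa^2/(4\rho)$ and $H\ge H(\eta)$. There is a flow $(f_jc)_{j=1}^H$ of value at least $1-\kappa$, with

$$(f_1c)^-\le\pi,\qquad(f_Hc)^+\le\pi',\qquad\sum_j\|f_j\|^2\le R:=64H/\eta.$$

*Proof.* We apply Lemma 1 with $\mathcal G=\{f\ge0:\sum_j\|f_j\|^2\le R\}$. Writing $\mathcal E=\sum_j\|(\nabla_j\psi)_+\|^2$, we must show

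$$\pi'(\psi_H)-\pi(\psi_0)\le\kappa+\sqrt{R\mathcal E}.$$

Choose quantiles $\alpha,\beta\in[0,1]$ with

$$\pi(\psi_0<\alpha)\le\kappa/2\le\pi(\psi_0\le\alpha),\qquad\pi'(\psi_H>\beta)\le\kappa/2\le\pi'(\psi_H\ge\beta).$$

Then $\pi'(\psi_H)-\pi(\psi_0)\le\kappa+\beta-\alpha$, so we may assume $\beta>\alpha$.

By Cauchy–Schwarz, $\pi(\psi_H\ge\beta)\ge\eta$. Lemma 4 therefore applies to the functions $\min\{1,(\psi_j-\alpha)_+/(\beta-\alpha)\}$. Their $\Lambda$ is at most $\sum_j(\nabla_j\psi)_+/(\beta-\alpha)$. This gives $\eta/64\le H\mathcal E/(\beta-\alpha)^2$, that is, $\beta-\alpha\le\sqrt{R\mathcal E}$. ∎

### C.2 The first bound on $N$

Index the steps by $(k,j)$, where $j=0$ changes the target and $j=1,\dots,H$ are the MCMC moves. Let $\delta=\varepsilon/8$ and $\eta=\delta^2/(8\rho)$. For large enough $C$, we have $H\ge H(\eta)$.

Consider a cut with $\operatorname{cap}(B)<\eta/(64H)$. We show by induction that $\pi_k(B_{k,0})\le\delta/2$ in every stage that the cut reaches. For $k=1$, this holds because $\pi_1(B_{1,0})\le\operatorname{cap}(B)$.

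For the induction step, take $\psi_j=\mathbf 1_{B_{k,j}}$. Then $\Lambda\le H$ and $c(\Lambda)\le\operatorname{cap}(B)$, so $\|\Lambda\|^2<\eta/64$. Since $\pi_k(\psi_0=0)\ge\eta$, Lemma 4 forces $\pi_k(B_{k,H})<\eta$. The identity move then gives $\pi_k(B_{k+1,0})\le\eta+\operatorname{cap}(B)\le2\eta$. By Cauchy–Schwarz,

$$\pi_{k+1}(B_{k+1,0})\le\sqrt{2\rho\eta}=\delta/2.$$

Within a stage, stationarity gives $\pi_k(B_{k,j})\le\pi_k(B_{k,0})+\operatorname{cap}(B)\le\delta$. So any cut with $P_s(B_s)>\delta$ has capacity at least $\eta/(64H)$. Hence $\Gamma_\delta\le512\rho H/\delta^2$, and Theorem 1(b) gives the first bound.

### C.3 The second bound on $N$

**The weights.** Let $\kappa=\delta/S^2$. For large enough $C$, Lemma 5 applies to each pair $(\pi_k,\pi_{k+1})$. It gives densities $f_{k,j}$, which we regard as functions of a run's input and output. Write the final output measure of this flow as $\theta_{k+1}\pi_{k+1}$. Set $f_{S,j}=0$, $\theta_1=q_1=1$, and $q_k=d\pi_k/d\pi_{k-1}$ for $k\ge2$.

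For $j\ge1$, define

$$\bar g_{k,j}=1+(S-k)f_{k,j},\qquad\bar h_{k,j}=\frac{d(\bar g_{k,j}c_{k,j})^+}{d\pi_k},\qquad\omega_{k,j}=\frac{\bar g_{k,j}}{\bar h_{k,j}(\tau^+)}.$$

For $j=0$, define

$$\bar g_{k,0}=(S-k+1)\theta_kq_k,\qquad\bar h_{k,0}=K_{k,1}\bar g_{k,1},\qquad\omega_{k,0}=q_k.$$

These weights satisfy (1). We also have:

- $\bar h_{k,j}\ge1$ for all $j$, and $\bar h_{k,0}\le S-k+1$;
- $K_{k,j}\bar g_{k,j}=\bar h_{k,j-1}$ for $j\ge1$, by conservation of flow;
- $\bar h_{k-1,H}=1+\bar g_{k,0}$ for $k\ge2$.

**The test functions.** Fix $s$ and $\varphi$. Define $h_t$ backward from $h_s=\varphi$ by $h_{t-1}=K_tg_t$, with one change: at each time $(k,0)$, multiply the function by $\theta_k$ before continuing.

By the three properties and backward induction, $h_t\le\bar h_t$ even before these multiplications, and $g_t\le\bar g_t$. Each multiplication lowers $P_t(h_t)$ by at most $S\kappa$. By (4),

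$$1\ge h_0\ge P_s(\varphi)-S^2\kappa=P_s(\varphi)-\delta.$$

Also $Y_s\le\hat P_s(\varphi)$.

**The good event.** Within stage $k$, the process $\hat P_{k,j}(\bar h_{k,j})$ is a nonnegative martingale. Its mean is at most $S$, and it dominates $\zeta_{k,j}$. Doob's inequality and a union bound over the stages give

$$\Pr\big(\max_t\zeta_t>2S^2/\delta\big)\le\delta/2.$$

Next, since $R\ge\max(\rho,H)$,

$$\mathbb E\sum_t\hat P_{t-1}(K_t\bar g_t^2)=\sum_tc_t(\bar g_t^2)\le S\,(S^2\rho+2H+2S^2R)\le5S^3R.$$

So the random sum exceeds $10S^3R/\delta$ with probability at most $\delta/2$. There is therefore one event $\Omega$, of probability at least $1-\delta$, on which

$$V_s\le v:=20S^5R/\delta^2$$

for each choice of $s$ and $\varphi$.

Lemmas 2(b) and 3 give $\varepsilon$-accuracy once $N\ge2v\delta^{-2}\log(T/\delta)$. As $R=256\rho HS^4/\delta^2$, this is the second bound. ∎

## D Proofs of the Separations

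**Lemma 6.** Suppose $K_1$ samples $P_1$ and $\omega_1=1$. Let $\mu$ be the law of $x_1$ under the backward chain started from $P_T$. For every set $A$, SMCP³ satisfies

$$\Pr(\zeta_T\ge1/2)\le NP_1(A)+2\mu(A^c).$$

*Proof.* Take $h_T=1$ and $h_{t-1}=K_tg_t$. Then $h_1=d\mu/dP_1$, and (4) gives $\mathbb E_1\zeta_T=\hat P_1(h_1)$. Let $E$ be the event that no initial particle lies in $A$. Then $\Pr(E^c)\le NP_1(A)$, and

$$\mathbb E[\zeta_T\mathbf 1_E]\le\mathbb E\hat P_1(h_1\mathbf 1_{A^c})=\mu(A^c).$$

Apply Markov's inequality. ∎

### D.1 Proof of Proposition 2

(a) Let $\pi_k$ be uniform on $[0,2^{1-k}]$. Let $M_k$ redraw the state from $\pi_k$ with probability $\gamma$, and otherwise keep it. The gap is $\gamma$, and $\rho=2$. Put $A=[0,2^{1-S}]$.

The locally optimal backward kernel of $M_k$ is $M_k$ itself. The backward chain starts in $A$, and it stays there unless one of its $SH$ moves is a redraw. So $\mu(A^c)\le\gamma SH$, and Lemma 6 gives the claim.

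(b) Take $B_t=A$ for all $t$. Then $P_T(B_T)=1$, and

$$\operatorname{cap}(B)\le2^{1-S}+\gamma H\sum_{k\le S}2^{k-S}\le3\gamma H.$$

Hence $\Gamma_{2\varepsilon}\ge1/(4\gamma H)$. Apply Theorem 1(a).

(c) On $\mathbb Z$, let $\pi_k(x)\propto\exp(-|x-(k-1)n|/n)$. Consecutive density ratios are at most $e$, so $\rho\le e$. Let $M_k$ be the Metropolis kernel that proposes each neighbor with probability $1/4$.

Consider a set $A$ that misses the mode. On either side of the mode, let $x$ be the point of $A$ nearest to it. That side of $A$ has mass at most $\pi_k(x)/(1-e^{-1/n})\le2n\pi_k(x)$. The stationary flow from $x$ toward the mode is $\pi_k(x)/4$. Since every set or its complement misses the mode, the conductance $\Phi$ is at least $1/(8n)$. By Cheeger's inequality (Lawler and Sokal, 1988), the gap is at least $\Phi^2/8=\Omega(n^{-2})$.

Let $B_t=\{x\ge(S-1)n-j_t\}$, where $j_t$ is the number of MCMC moves after time $t$. Only the initial draw can enter this cut. When $H\le n/2$,

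$$\operatorname{cap}(B)\le\pi_1\big(x\ge(S/2-1)n\big)\le e^{1-S/2}.$$

Since $P_T(B_T)\ge1/2$, we get $\Gamma_{2\varepsilon}\ge e^{S/2-1}/4$. Apply Theorem 1(a). ∎

### D.2 Proof of Proposition 3

Under the baseline's backward chain, $z_t\sim\mathcal N(m_t,1)$, where $m_T=0$ and $m_{t-1}=a(m_t+\sigma)$. Since $\sigma^2\ge1/T$, $a\ge1/2$ and $a^{T-1}\le1/2$,

$$m_1=\sigma aT(1-a^{T-1})\ge\sqrt T/4.$$

Apply Lemma 6 with $A=\{z_1>m_1/2\}$. Both Gaussian tails are at most $e^{-m_1^2/8}\le e^{-T/128}$.

Under $P_t$ and the alternative $L_t$, the pair $(z_{t-1},z_t)$ is standard bivariate normal with correlation $a$. So $z_{t-1}\sim\mathcal N(0,1)$ and, independently, $\xi\sim\mathcal N(1,1)$. The density of this law with respect to $c_t$ is $e^{\xi-1/2}$. Thus $\zeta_T$ is a product of $T-1$ independent averages, each with mean $1$ and variance $(e-1)/N$. ∎

### D.3 Proof of Proposition 4

**With lookahead.** At the $j$th Gibbs move of round $k$, set $\omega_t=d$ if the move refreshes the $j$th position of $y_k$, and $\omega_t=0$ otherwise. This satisfies (1), and the corresponding $L_t$ refreshes that same position.

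Run backward from any $P_s$. Passing back through an observation raises the density with respect to the current target from $1$ to at most $2$. The next $m$ backward moves preserve this bound. Together they refresh all of $y_k$, which returns the density to $1$.

The resulting flow therefore satisfies $F_t\le2d\,c_t$. Every path that ends in $B_s$ enters the cut $B$, so $P_s(B_s)\le2d\operatorname{cap}(B)$.

**Without lookahead.** Draw the $y_k$ independently and uniformly. Consider one of the $N$ particles present just before observation $k$. Its lineage has refreshed at most $m$ positions of block $k$, and these are independent of $y_k$. The probability that at least $r$ of them lie in $y_k$ is at most $m^r(m/d)^r=2^{-r}$. So, except with probability $Nr2^{-r}$, this happens for no particle and no round.

In that case, any final particle in the support of $P_T$ descends from an initial particle that has more than $m/2-r$ ones in $y_k$, for every $k$. A $\mathrm{Binomial}(m,1/2)$ variable takes each value with probability at most $m^{-1/2}$. Hence an initial particle has this property with probability at most

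$$(1/2+r/\sqrt m)^r\le(3/4)^r.$$

A proper sampler almost surely gives zero weight to particles outside the support of $P_T$. The claimed bound therefore holds on average over the observations, and so it holds for some choice of them. ∎
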